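\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{bem}[defi]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{theorem}[defi]{Theorem}

\newcommand{\St}{\widetilde S}
\newcommand{\Vt}{\widetilde V}
\newcommand{\lb}{\underline\beta}
\newcommand{\ub}{\overline\beta}

\title{On a short construction of the shadow price for logarithmic utility with transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kallsen and Muhle-Karbe [\textit{Ann. Appl. Probab.} \textbf{20} (2010) 1341--1358] solved the infinite-horizon Merton problem with logarithmic utility and proportional transaction costs by constructing a \textit{shadow price}. Their result holds in the Black--Scholes model with $0<\mu<\sigma^2$, for a bid-ask spread of any size. Most of the work goes into solving a free boundary problem.

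We give a short proof of this result under the same assumptions. Both estimates needed for the free boundary problem follow from the fact that the volatility of the shadow price stays between $0$ and $\sigma$. No continuity or transversality of the free boundary has to be established. The optimal strategy is then written down and verified directly.
\end{abstract}

\section{Introduction}

How should an investor divide her wealth between consumption, a bond and a stock if each stock trade costs a fixed percentage of its volume? Without such costs, and for a stock with constant drift $\mu$ and volatility $\sigma$, the answer is due to Merton \cite{merton}. An investor with logarithmic utility holds the fraction $\mu/\sigma^2$ of her wealth in stock and consumes in proportion to her wealth. With costs, this fraction is replaced by an interval inside which no trading takes place. This was found by Magill and Constantinides \cite{mc}, and it was proved with stochastic control methods by Davis and Norman \cite{dn} and by Shreve and Soner \cite{ss}.

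Kallsen and Muhle-Karbe \cite{kmk} solved the logarithmic case by a dual method, whose idea goes back to Jouini and Kallal \cite{jk}. For $0<\mu<\sigma^2$ they construct a \textit{shadow price}, that is, a frictionless price inside the bid-ask spread which offers the investor no advantage over the market with costs. It is built from a reflected diffusion and from the solution to a second-order free boundary problem. The latter is obtained by a shooting argument in five steps.

Several other treatments have appeared since. Gerhold, Muhle-Karbe and Schachermayer \cite{gms} simplify the dynamics by a change of variables, but prove existence only for small costs. Choi, S\^{\i}rbu and \v{Z}itkovi\'c \cite{csz} cover logarithmic and power utility for all $\mu>0$ by reducing the problem to a first-order equation with an integral constraint. Hobson, Tse and Zhu \cite{htz} obtain a more transparent reduction of this kind for power utility. Herdegen, Hobson and Tse \cite{hht} explain it in terms of the shadow fraction of wealth and extend it to recursive preferences. Closest to our formulation are Herczegh and Prokaj \cite{hp}, who treat power utility by means of a first-order equation for the volatility of the shadow price.

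Our aim is a short and complete proof of the main result of \cite{kmk}, namely Theorem~4.6 there together with Proposition~4.2 and Lemmas~4.3--4.5, on which it rests. We keep the assumption $0<\mu<\sigma^2$ and allow any spread. The state variable, the candidate solution and the idea of shooting from the buying boundary are taken from \cite{kmk}. Our differential equation is the logarithmic case of \cite[(33)]{hp}, written in that state variable. The closing supermartingale argument is standard (cf.\ \cite[Proposition~2.1]{hp}).

The main simplification concerns the existence proof and rests on two observations. Firstly, the function whose integral has to match the spread appears, with a controlled coefficient, in the equation for the volatility. Since the volatility is bounded, one integration of the equation shows both that the selling boundary is reached and that arbitrarily large spreads occur. Secondly, an integrating factor shows that this function changes sign at most once. We can therefore integrate its positive part up to a \emph{fixed} point, which removes the selling boundary from the shooting argument. Beyond It\^o calculus and the basic theory of ordinary differential equations, we use only the existence of reflected diffusions with Lipschitz coefficients.

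Section~\ref{s:setup} describes the model. Section~\ref{s:heur} motivates the free boundary problem, and Section~\ref{s:proof} contains the proofs.

\section{The consumption problem with transaction costs}\label{s:setup}

We use the model of \cite{kmk}. Let $W$ be a standard Brownian motion on a filtered probability space $(\Omega,\mathscr F,(\mathscr F_t)_{t\ge0},P)$ satisfying the usual conditions. The bond has price $1$, and the stock price satisfies
\[
dS_t=S_t(\mu\,dt+\sigma\,dW_t)
\]
with constants $S_0,\sigma>0$ and $\mu$. The stock is sold at $\underline S:=(1-\underline\lambda)S$ and bought at $\overline S:=(1+\overline\lambda)S$, where $\underline\lambda\in[0,1)$, $\overline\lambda\in[0,\infty)$ and $\underline\lambda+\overline\lambda>0$. Thus
\[
\underline C:=\log(1-\underline\lambda)<\overline C:=\log(1+\overline\lambda).
\]
The investor starts with $\eta_B\ge0$ bonds and $\eta_S\ge0$ shares. We suppose $\eta_B+\eta_S>0$; for the trivial remaining case see Remark~\ref{r:same}.

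\begin{defi}
A \textit{portfolio/consumption pair} $(\psi,\kappa)$ consists of a predictable process $\psi=(\psi^0,\psi^1)$, the numbers of bonds and shares, and a measurable adapted process $\kappa\ge0$ with locally integrable paths. It is \textit{admissible under transaction costs} if $\psi$ has finite variation, $\psi_0=(\eta_B,\eta_S)$,
\begin{equation}\label{e:sf}
d\psi^0_t=\underline S_t\,d\psi^\downarrow_t-\overline S_t\,d\psi^\uparrow_t-\kappa_t\,dt,
\end{equation}
and $V(\psi):=\psi^0+(\psi^1)^+\underline S-(\psi^1)^-\overline S\ge0$. Here $\psi^\uparrow$ and $\psi^\downarrow$ are the positive and negative variations of $\psi^1$. The pair is \textit{admissible for a frictionless price} $\St$, which we take to be a continuous semimartingale, if $\psi^1$ is $\St$-integrable and
\[
\psi^0+\psi^1\St=\eta_B+\eta_S\St_0+\int_0^\cdot\psi^1_t\,d\St_t-\int_0^\cdot\kappa_t\,dt\ge0 .
\]
\end{defi}

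Strategies need not be right-continuous. In particular, a bulk trade immediately after time $0$ is allowed. Integrals of continuous processes against $\psi$ are pathwise Riemann--Stieltjes integrals. For $\psi$ of finite variation, integration by parts gives
\begin{equation}\label{e:parts}
d(\psi^0_t+\psi^1_t\St_t)=\psi^1_t\,d\St_t+\bigl(d\psi^0_t+\St_t\,d\psi^1_t\bigr).
\end{equation}
(Apply the usual formula to $\psi_{t+}$, which differs from $\psi_t$ at only countably many times, and account for the jumps at the two ends of the time interval.)

\begin{defi}
Fix $\delta>0$. In either market, an admissible pair is \textit{optimal} if it maximizes
\[
U(\kappa):=E\biggl(\int_0^\infty e^{-\delta t}\log\kappa_t\,dt\biggr)
\]
among the admissible pairs of that market. A frictionless price $\St$ with $\underline S\le\St\le\overline S$ is a \textit{shadow price process} if the two markets have the same maximal value of $U$.
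\end{defi}

\section{Heuristic derivation of the free boundary problem}\label{s:heur}

This section motivates the equations and fixes notation; its heuristic reasoning is not used in the proofs. Set
\[
\theta:=\frac{\mu}{\sigma^2},\qquad p(y):=\frac{1}{1+e^{-y}},\qquad D(y):=\frac{2\delta}{\sigma^2}(1+e^y).
\]
Suppose that $\St$ is a shadow price with optimal strategy $\varphi$. Following \cite{kmk}, put $\beta:=\log(\varphi^1\St/\varphi^0)$, so that $p(\beta)$ is the fraction of wealth in stock, and try $\St=Se^{g(\beta)}$. Write $\sigma u(\beta)$ for the volatility of $\St$. By Merton's rule, the drift rate of $\St$ should be $p(\beta)\sigma^2u(\beta)^2$ and the consumption rate should be $\delta(1+e^\beta)\varphi^0$. Between trades, $\beta$ then has drift and diffusion coefficients
\begin{equation}\label{e:ab}
a(y):=\bigl(p(y)-\tfrac12\bigr)\sigma^2u(y)^2+\delta(1+e^y),\qquad b(y):=\sigma u(y).
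\end{equation}
On the other hand, $\beta-g(\beta)=\log(\varphi^1S/\varphi^0)$ has diffusion coefficient $\sigma$ and drift $\mu-\sigma^2/2+\delta(1+e^\beta)$. By It\^o's formula, the two descriptions agree if
\begin{equation}\label{e:ode}
u=\frac1{1-g'},\qquad u'=1-2\theta+(2p-1)u+D\Bigl(\frac1u-1\Bigr).
\end{equation}
The investor should buy at the ask price when $\beta$ falls to some level $\lb$, and sell at the bid price when it rises to some level $\ub$. These trades should leave no singular term in $\St$. This suggests
\begin{equation}\label{e:bc}
g(\lb)=\overline C,\qquad g(\ub)=\underline C,\qquad g'(\lb)=g'(\ub)=0 .
\end{equation}

Since $u'=g''/(1-g')^2$, equation \eqref{e:ode} is equivalent for $g'<1$ to
\[
g''=2(p-\theta)+(4\theta-2p-1-D)g'+(1-2\theta+2D)(g')^2-D(g')^3 .
\]
Hence, for decreasing $g$, \eqref{e:ode} and \eqref{e:bc} are exactly the free boundary problem (3.15), (3.16) of \cite{kmk}.

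\section{Construction and verification of the shadow price}\label{s:proof}

We first solve the free boundary problem. Then we define the price process and the strategy, and finally we prove optimality in both markets at once.

\subsection*{Standing assumption}
As in \cite{kmk}, we suppose that
\begin{equation}\label{e:standing}
0<\mu<\sigma^2 .
\end{equation}
Thus $0<\theta<1$, and there is a unique $y_0\in\mathbb R$ with $p(y_0)=\theta$.

\begin{prop}\label{p:fbp}
The free boundary problem \eqref{e:ode}, \eqref{e:bc} has a solution consisting of real numbers $\lb<\ub$ and a strictly decreasing smooth function $g:[\lb,\ub]\to[\underline C,\overline C]$.
\end{prop}

\begin{proof}
For $\alpha\le y_0$, let $u=u_\alpha$ solve the second equation in \eqref{e:ode} with $u(\alpha)=1$. The right-hand side of this equation is smooth for $u>0$. It is positive for $0<u\le\delta/(\delta+\sigma^2)$, where its last term is at least $2$, and it is at most $1+u$ for $u\ge1$. So $u$ exists and is positive on all of $[\alpha,\infty)$. We rewrite the equation as
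\begin{equation}\label{e:split}
u'=2(p-\theta)+kh,\qquad\text{where}\quad h=h_\alpha:=\frac1u-1,\quad k:=D+(1-2p)u .
\end{equation}
The function $h$ is our candidate for $-g'$. If $h\ge0$ on an interval $[s,t]$, then $0<u\le1$ there. Consequently,
\begin{equation}\label{e:key}
|k-D|\le1\ \text{ on }[s,t]\qquad\text{and}\qquad
\biggl|\,2\int_s^t(p-\theta)\,dy+\int_s^tkh\,dy\,\biggr|=|u(t)-u(s)|<1 .
\end{equation}

\smallskip
\textsc{Step 1.} We determine the sign of $h$. With $A(y):=\int_\alpha^y k(z)/u(z)\,dz$, equation \eqref{e:split} reads
\[
\bigl((1-u)e^A\bigr)'=2(\theta-p)e^A .
\]
So the function $(1-u)e^A$, which has the sign of $h$, starts at $0$, increases strictly on $[\alpha,y_0]$ and decreases strictly on $[y_0,\infty)$. Choose $y_2>y_1\ge y_0$, independently of $\alpha$, such that
\[
D(y_1)\ge1\qquad\text{and}\qquad 2\int_{y_1}^{y_2}(p-\theta)\,dy\ge1 .
\]
If $h$ were nonnegative on $[y_1,y_2]$, the first part of \eqref{e:key} would give $kh\ge0$ there, contradicting the second part. Hence there is $\gamma(\alpha)\in[y_0,y_2)$ with
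\[
h>0\ \text{ on }(\alpha,\gamma(\alpha)),\qquad h(\gamma(\alpha))=0,\qquad h<0\ \text{ on }(\gamma(\alpha),\infty),
\]
and $\gamma(y_0)=y_0$.

\smallskip
\textsc{Step 2.} We match the spread. By Step 1,
\begin{equation}\label{e:J}
J(\alpha):=\int_\alpha^{\gamma(\alpha)}h_\alpha\,dy=\int_\alpha^{y_2}h_\alpha^+\,dy,
\end{equation}
and $J(y_0)=0$. The second integral shows that $J$ is continuous on $(-\infty,y_0]$, because $u_\alpha(y)$ is jointly continuous in $(\alpha,y)$ by continuous dependence on initial data. Applying \eqref{e:key} on $[\alpha,y_0]$, we obtain
\begin{equation}\label{e:large}
\bigl(D(y_0)+1\bigr)J(\alpha)\ge\int_\alpha^{y_0}kh\,dy>2\int_\alpha^{y_0}(\theta-p)\,dy-1 .
\end{equation}
The right-hand side tends to $\infty$ as $\alpha\to-\infty$, since $p(-\infty)=0<\theta$. By the intermediate value theorem, $J(\alpha)=\overline C-\underline C$ for some $\alpha<y_0$. Then $\lb:=\alpha$, $\ub:=\gamma(\alpha)$ and $g(y):=\overline C-\int_\alpha^yh_\alpha(z)\,dz$ have the required properties.
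\end{proof}

From now on, fix any solution as in Proposition~\ref{p:fbp}. The function $u=1/(1-g')$ takes values in $(0,1]$ and equals $1$ at $\lb$ and $\ub$. As it solves \eqref{e:ode}, both $u$ and $g$ extend smoothly to a neighborhood of $[\lb,\ub]$. The function $G(y):=y-g(y)$ satisfies $G'=1/u>0$. With $\xi:=\log(\eta_SS_0/\eta_B)\in[-\infty,\infty]$, define
\begin{equation}\label{e:beta0}
\beta_0:=\begin{cases}
\lb,&\text{if }\xi<G(\lb),\\
\ub,&\text{if }\xi>G(\ub),\\
G^{-1}(\xi),&\text{otherwise.}
\end{cases}
\end{equation}

We use the following classical result (Skorokhod \cite{sk}; see also Tanaka \cite{tanaka}). If $a$ and $b$ are Lipschitz on $[\lb,\ub]$ and $\beta_0\in[\lb,\ub]$, there are continuous adapted processes $\beta,\Phi,\Psi$ such that $\beta$ starts at $\beta_0$, stays in $[\lb,\ub]$ and satisfies
\begin{equation}\label{e:beta}
d\beta_t=a(\beta_t)\,dt+b(\beta_t)\,dW_t+dK_t,\qquad K:=\Phi-\Psi,
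\end{equation}
where $\Phi$ and $\Psi$ start at $0$, are nondecreasing, and grow only on $\{\beta=\lb\}$ and $\{\beta=\ub\}$, respectively. We apply this to the smooth coefficients \eqref{e:ab} and set
\[
\St:=Se^{g(\beta)},\qquad \pi:=p(\beta),\qquad \vartheta:=\pi\,b(\beta),\qquad x:=\eta_B+\eta_S\St_0>0 .
\]

\begin{lemma}\label{l:price}
We have $\underline S\le\St\le\overline S$, with $\St=\overline S$ on $\{\beta=\lb\}$ and $\St=\underline S$ on $\{\beta=\ub\}$. Moreover,
\begin{align}
d\log\St_t&=d\beta_t-\delta(1+e^{\beta_t})\,dt-dK_t,\label{e:logS}\\
d\St_t&=\St_t\,b(\beta_t)\,(dW_t+\vartheta_t\,dt).\label{e:dS}
\end{align}
\end{lemma}

\begin{proof}
The first statement follows from \eqref{e:bc} and the monotonicity of $g$. By \eqref{e:ab} and \eqref{e:ode}, we have $G'b=\sigma$ and
\[
G'a+\frac12G''b^2=\frac au-\frac{\sigma^2}{2}u'=\frac{\sigma^2}{2}(2\theta-1+D)=\mu-\frac{\sigma^2}{2}+\delta(1+e^y).
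\]
Since $G'=1$ at both boundaries, It\^o's formula gives
\[
dG(\beta_t)=d\log S_t+\delta(1+e^{\beta_t})\,dt+dK_t .
\]
This is \eqref{e:logS}, because $\log\St=\log S+\beta-G(\beta)$. Inserting \eqref{e:beta}, we get
$d\log\St_t=(\pi_t-\frac12)b(\beta_t)^2\,dt+b(\beta_t)\,dW_t$, which is \eqref{e:dS}.
\end{proof}

We define the strategy through its bond position. In this way it is visibly of finite variation.

\begin{lemma}\label{l:strategy}
Set
\begin{gather*}
\varphi^0_t:=(1-\pi_0)\,x\,\exp\biggl(-\int_0^t\delta(1+e^{\beta_s})\,ds-\int_0^t\pi_s\,dK_s\biggr),\qquad
\varphi^1_t:=\frac{e^{\beta_t}\varphi^0_t}{\St_t},\\
\Vt:=\varphi^0+\varphi^1\St=(1+e^\beta)\varphi^0,\qquad c:=\delta\Vt .
\end{gather*}
Then $\Vt_0=x$, $\varphi^1\St=\pi\Vt$ and
\begin{gather}
d\varphi^1_t=(1-\pi_t)\varphi^1_t\,dK_t,\qquad d\varphi^0_t=-\St_t\,d\varphi^1_t-c_t\,dt,\label{e:phi}\\
d\Vt_t=\varphi^1_t\,d\St_t-c_t\,dt=\Vt_t\bigl(\vartheta_t\,dW_t+(\vartheta_t^2-\delta)\,dt\bigr).\label{e:V}
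\end{gather}
If the value of $\varphi$ at time $0$ is replaced by $(\eta_B,\eta_S)$, then $(\varphi,c)$ is admissible both under transaction costs and for the frictionless price $\St$.
\end{lemma}

\begin{proof}
The first two claims follow from $1-\pi=1/(1+e^\beta)$. By \eqref{e:logS},
\[
d\log\varphi^1_t=d\beta_t+d\log\varphi^0_t-d\log\St_t=(1-\pi_t)\,dK_t .
\]
Furthermore, $d\varphi^0_t=-c_t\,dt-\pi_t\varphi^0_t\,dK_t$ and $\pi\varphi^0=(1-\pi)\varphi^1\St$. This proves \eqref{e:phi}. Now \eqref{e:V} follows from \eqref{e:parts} and \eqref{e:dS}.

The modified strategy is nonnegative, of finite variation, and predictable because it is adapted and left-continuous. Its value at the price $\St$ is still $\Vt$, so it is admissible for $\St$. To obtain \eqref{e:sf}, it remains to see that shares are bought only when $\St=\overline S$ and sold only when $\St=\underline S$. After the initial trade, this follows from \eqref{e:phi} and Lemma~\ref{l:price}. The initial trade preserves the value $x$ at the price $\St_0$, and it moves the logarithmic ratio of stock wealth to bond wealth from $\xi+g(\beta_0)$ to $\beta_0$. If it is a purchase, then $\xi<G(\beta_0)$, so that $\beta_0=\lb$ by \eqref{e:beta0} and $\St_0=\overline S_0$. If it is a sale, then $\xi>G(\beta_0)$, so that $\beta_0=\ub$ and $\St_0=\underline S_0$.
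\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Assume \eqref{e:standing}. The pair $(\varphi,c)$ from Lemma~\ref{l:strategy}, with $\varphi_0=(\eta_B,\eta_S)$, has finite expected utility. It is optimal in the market with price $S$ and transaction costs $\underline\lambda,\overline\lambda$, and also in the frictionless market with price $\St=Se^{g(\beta)}$. Consequently, $\St$ is a shadow price process.
\end{theorem}

\begin{proof}
Let $Z:=\exp(-\int_0^\cdot\vartheta_t\,dW_t-\frac12\int_0^\cdot\vartheta_t^2\,dt)$. Solving \eqref{e:V} gives
\begin{equation}\label{e:c}
c_t=\frac{\delta xe^{-\delta t}}{Z_t}.
\end{equation}
Since $0\le\vartheta\le\sigma$, the function $t\mapsto E|\log c_t|$ grows at most linearly. Hence $e^{-\delta t}\log c_t$ is integrable with respect to $P\otimes dt$.

Let $(\psi,\kappa)$ be admissible in either of the two markets, and put
\[
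X:=x+\int_0^\cdot\psi^1_t\,d\St_t-\int_0^\cdot\kappa_t\,dt .
\]
Then $X\ge0$. In the frictionless market this holds by definition. Under transaction costs, \eqref{e:sf} and $\underline S\le\St\le\overline S$ give $d\psi^0_t+\St_t\,d\psi^1_t\le-\kappa_t\,dt$, so that $X\ge\psi^0+\psi^1\St\ge V(\psi)\ge0$ by \eqref{e:parts}.

By \eqref{e:dS} and $dZ_t=-Z_t\vartheta_t\,dW_t$, we have
\[
d(Z_tX_t)+Z_t\kappa_t\,dt=Z_t\bigl(\psi^1_t\St_tb(\beta_t)-\vartheta_tX_t\bigr)\,dW_t .
\]
Thus $ZX+\int_0^\cdot Z_t\kappa_t\,dt$ is a nonnegative local martingale starting at $x$, and hence a supermartingale. Monotone convergence yields
\begin{equation}\label{e:budget}
E\biggl(\int_0^\infty Z_t\kappa_t\,dt\biggr)\le x .
\end{equation}
Finally, $\log\kappa\le\log c+\kappa/c-1$. Together with \eqref{e:c} and \eqref{e:budget}, this shows that $U(\kappa)$ is well defined in $[-\infty,\infty)$ and that
\[
U(\kappa)\le U(c)+\frac1{\delta x}E\biggl(\int_0^\infty Z_t\kappa_t\,dt\biggr)-\frac1\delta\le U(c).
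\]
As $(\varphi,c)$ is admissible in both markets, it is optimal in both, and the two maximal utilities equal $U(c)$.
\end{proof}

\begin{bem}\label{r:same}
The objects constructed here are those of \cite{kmk}. The coefficients \eqref{e:ab} are the ones in \cite[Lemma~4.3]{kmk}, and \eqref{e:beta0} restates the initial condition of \cite[Lemma~4.5]{kmk}. By \eqref{e:V} and $\varphi^1\St=\pi\Vt$, the processes $\Vt$, $\varphi$ and $c$ also agree with the ones defined there, up to a misprinted sign in the definition of $c$.

If $\eta_B=\eta_S=0$, take any $\beta_0\in[\lb,\ub]$. The proof of \eqref{e:budget} applies with $x=0$ and forces $\kappa=0$ almost everywhere in both markets. So the zero pair is optimal and $\St$ is trivially a shadow price.
\end{bem}

\begin{bem}
Let us indicate which parts of the earlier proofs have become unnecessary. The proof of \cite[Proposition~4.2]{kmk} follows the point that we call $\gamma(\alpha)$ as $\alpha$ varies. It shows that the interval $[\alpha,\gamma(\alpha)]$ collapses as $\alpha\uparrow y_0$ (Step~1 there), that the zero at $\gamma(\alpha)$ is not tangential (Step~3), and that $\gamma$ is continuous (Step~5). Formula \eqref{e:J} replaces all three steps, since its right-hand side does not involve $\gamma$ and is valid at $\alpha=y_0$ as well. Step~4 there is the standard continuous dependence that we also use. The existence of $\gamma(\alpha)$ and the limit $\alpha\to-\infty$ (Step~2) are obtained there by separate comparison arguments. Here both are instances of \eqref{e:key}. In the verification, we need neither the It\^o expansion showing that $\pi\Vt/\St$ has finite variation, nor the general theorem on log-optimal portfolios from \cite{gk}.

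The first-order approaches also lead to an integral constraint, namely \cite[(2.12)]{csz} and \cite[(2.17)]{htz}. In their variables the integral has a weight which is singular at the origin, and its range is found by a separate study of the solution curves; see \cite[Sections~5 and~6]{csz} and \cite[(2.18) and Lemma~4]{htz}. The corresponding analysis in \cite{hp} fills an appendix. These papers treat other utility functions and singular parameter regimes, which accounts for part of their length, and we make no claim about those cases. For logarithmic utility under \eqref{e:standing}, the range of the integral is read off from \eqref{e:J} and \eqref{e:large}.
\end{bem}

\begin{thebibliography}{99}

\bibitem{csz}
Choi, J. H., S\^{\i}rbu, M. and \v{Z}itkovi\'c, G. (2013). Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs. \textit{SIAM J. Control Optim.} \textbf{51} 4414--4449. Numbering as in arXiv:1204.0305.

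\bibitem{dn}
Davis, M. H. A. and Norman, A. R. (1990). Portfolio selection with transaction costs. \textit{Math. Oper. Res.} \textbf{15} 676--713.

\bibitem{gms}
Gerhold, S., Muhle-Karbe, J. and Schachermayer, W. (2012). Asymptotics and duality for the Davis and Norman problem. \textit{Stochastics} \textbf{84} 625--641.

\bibitem{gk}
Goll, T. and Kallsen, J. (2000). Optimal portfolios for logarithmic utility. \textit{Stochastic Process. Appl.} \textbf{89} 31--48.

\bibitem{hp}
Herczegh, A. and Prokaj, V. (2015). Shadow price in the power utility case. \textit{Ann. Appl. Probab.} \textbf{25} 2671--2707.

\bibitem{hht}
Herdegen, M., Hobson, D. and Tse, A. S. L. (2024). Portfolio optimization under transaction costs with recursive preferences. arXiv:2402.08387.

\bibitem{htz}
Hobson, D., Tse, A. S. L. and Zhu, Y. (2019). Optimal consumption and investment under transaction costs. \textit{Math. Finance} \textbf{29} 483--506. Numbering as in arXiv:1612.00720.

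\bibitem{jk}
Jouini, E. and Kallal, H. (1995). Martingales and arbitrage in securities markets with transaction costs. \textit{J. Econom. Theory} \textbf{66} 178--197.

\bibitem{kmk}
Kallsen, J. and Muhle-Karbe, J. (2010). On using shadow prices in portfolio optimization with transaction costs. \textit{Ann. Appl. Probab.} \textbf{20} 1341--1358.

\bibitem{mc}
Magill, M. J. P. and Constantinides, G. M. (1976). Portfolio selection with transactions costs. \textit{J. Econom. Theory} \textbf{13} 245--263.

\bibitem{merton}
Merton, R. C. (1969). Lifetime portfolio selection under uncertainty: The continuous-time case. \textit{Rev. Econom. Statist.} \textbf{51} 247--257.

\bibitem{ss}
Shreve, S. E. and Soner, H. M. (1994). Optimal investment and consumption with transaction costs. \textit{Ann. Appl. Probab.} \textbf{4} 609--692.

\bibitem{sk}
Skorokhod, A. V. (1961). Stochastic equations for diffusion processes in a bounded region. \textit{Theory Probab. Appl.} \textbf{6} 264--274.

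\bibitem{tanaka}
Tanaka, H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. \textit{Hiroshima Math. J.} \textbf{9} 163--177.

\end{thebibliography}

\end{document}
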